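# How far below the critical load can Restricted Boltzmann machines learn correlated Gaussian patterns?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the teacher–student setting, the amount of data at which a Restricted Boltzmann machine (RBM) starts learning correlated patterns has been predicted from a linear instability. We determine how far an optimal learner can go below such a prediction. We consider a teacher with $P$ Gaussian patterns and any nonsingular correlation matrix, and we let the input dimension diverge at fixed $P$. At every temperature, no learner improves on the spectral load by more than a factor $O(P/\log P)$. We construct correlations that attain this order at each fixed temperature. If $P\to\infty$ and then the temperature goes to zero, the best factor is asymptotic to $P/(4\log P)$. A second construction achieves order $P/\log^2P$ at all temperatures below any prescribed value simultaneously. Whenever there is a gap, the Bayes-optimal student has a discontinuous learning transition, and polynomials of sublinear degree cannot strongly separate the data from noise inside the gap.

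## 1. Introduction

Restricted Boltzmann machines are among the simplest generative models with a hidden representation. A controlled way to ask how much data they need is to let a *teacher* RBM with $N$ visible and $P$ hidden units produce $M=\alpha N$ examples. A *student* then tries to infer the rows of the teacher's weight matrix, called patterns (Barra, Genovese, Sollich, & Tantari, 2017; Hou, Wong, & Huang, 2019).

Thériault, Tosello, and Tantari (2024) analyzed this problem with the replica method for patterns with a general correlation matrix $\mathcal Q$. Their student has an uncorrelated prior. When it uses the teacher's inverse temperature $\beta$, its uninformative state loses stability at

$$\alpha_{\rm crit}=\frac1{\beta^4\lambda},\qquad \lambda=\lambda_{\max}(\mathcal Q\mathcal R),\tag{1}$$

where $\mathcal R$ is the covariance of the teacher's hidden units. In their numerical solutions, the transition looks continuous.

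A first improvement of Eq. (1) comes from spectral methods. The covariance of one example has limiting top eigenvalue $1+\beta^2\lambda$, so the threshold of Baik, Ben Arous, and Péché (2005) corresponds to the *spectral load*

$$\alpha_{\rm sp}=\frac1{\beta^4\lambda^2}=\frac{\alpha_{\rm crit}}{\lambda}.\tag{2}$$

For two binary patterns, Hou and Huang (2020) found with replicas that a student who knows the correlation starts learning continuously at this load. Xu, Krzakala, and Zdeborová (2025) related teachers with orthogonal patterns to spiked covariance models and showed that RBM training reaches the spectral threshold.

In general spiked models, optimal inference may or may not beat the spectrum. Yang, Sen, and Lu (2026) give conditions that exclude a gap in a multi-view model. Gaps do occur for sparse signals and for mixtures of many clusters (Banks, Moore, Vershynin, Verzelen, & Xu, 2018; Lesieur et al., 2016). In those models the latent distribution can be chosen freely. In our setting the weights are dense and Gaussian, the units are unbiased, and the law of the hidden layer is dictated by the same matrix $\mathcal Q$ that shapes the weights. The worst-case hardness result for RBMs of Bresler, Koehler, Moitra, and Mossel (2018) encodes sparse parities and does not address this ensemble.

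In this work, we find the order of the largest gap that correlations between Gaussian patterns can create. Section 2 defines the model. Section 3.1 expresses the optimal load as a variational problem, by reduction to a theorem of Miolane (2017). Sections 3.2 and 3.3 contain the main results: the gap is $O(P/\log P)$ for every $\mathcal Q$, and this order is attained. Section 3.4 describes learning inside the gap. The longer proofs are in the Appendices.

## 2. Model

A *correlation matrix* is a positive definite $P\times P$ matrix $\mathcal Q$ with unit diagonal. The teacher's weights $\xi\in\mathbb R^{P\times N}$ have rows $\xi^\mu$ and i.i.d. columns $\xi_i\sim\mathcal N(0,\mathcal Q)$. All statements concern these Gaussian patterns unless we mention *binary patterns*, which have i.i.d. centered columns in $\{\pm1\}^P$ with covariance $\mathcal Q$.

The visible layer $\sigma\in\{\pm1\}^N$ and the hidden layer $\tau\in\{\pm1\}^P$ have joint law proportional to

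$$\exp\Big(\sum_i\sigma_ih_i(\tau)\Big),\qquad h_i(\tau)=\frac{\beta}{\sqrt N}\,\tau\cdot\xi_i .$$

Equivalently, $\tau$ is drawn from $\pi_\xi(\tau)\propto\prod_i\cosh h_i(\tau)$, and the $\sigma_i$ are then independent with means $\tanh h_i(\tau)$. The data are $M=\lfloor\alpha N\rfloor$ examples $\sigma^a$, independent given $\xi$. **We always take $N\to\infty$ first, with $P,\mathcal Q,\beta,\alpha$ fixed.**

By the law of large numbers, $\pi_\xi$ converges in probability to the Ising law

$$\pi(\tau)\propto e^{|u|^2/2},\qquad u=\beta\mathcal Q^{1/2}\tau .\tag{3}$$

We write

$$\mathcal R=\mathbb E_\pi\tau\tau^T,\qquad\Sigma=\mathbb E_\pi uu^T,\qquad\ell=\|\Sigma\|=\beta^2\lambda,$$

so that $\alpha_{\rm sp}=\ell^{-2}$. Here $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean or Frobenius norm.

A *learner* is any rule, possibly randomized, that maps the data to a unit vector $\hat x\in\mathbb R^N$. It may know $\beta$ and $\mathcal Q$. Its *performance* is $N^{-1}\mathbb E\sum_\mu(\hat x\cdot\xi^\mu)^2$. The *optimal load* $\alpha_{\rm opt}$ is the infimum of the loads at which the performance of some learner has a positive lower limit.

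The *Bayes-optimal student* is the RBM whose weights $\xi'$ are sampled from the true posterior. Its magnetization is $m^{\mu\nu}=\xi^\mu\cdot\xi'^\nu/N$. Normalizing a random row of $\xi'$ gives a learner with performance $\mathbb E|m|^2/P+o(1)$, because $|\xi'^\nu|^2/N\to1$ in $L^2$.

The quantity we study is

$$G(\beta,P)=\sup_{\mathcal Q}\ \frac{\alpha_{\rm sp}}{\alpha_{\rm opt}} .$$

## 3. Results and discussion

### 3.1. Free entropy and optimal load

Let $\mathcal D_M$ be the relative entropy of the law of the dataset with respect to the uniform law $\mathbb U$. Up to normalization, this is the quenched free entropy of the Bayes-optimal student. Let $z\sim\mathcal N(0,I_P)$ be independent of $u$. For $0\preceq q\prec I$, define

$$\psi(q)={\rm KL}(q^{1/2}u+z\,\|\,z),\qquad\chi(q)=-\tfrac12\big[\operatorname{tr}q+\log\det(I-q)\big].$$

Expanding the logarithm gives $\chi(q)\ge|q|^2/4$.

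**Proposition 1.** *We have $\mathcal D_M/N\to F(\alpha)=\max_q[\alpha\psi(q)-\chi(q)]$, and every maximizer satisfies $q\preceq\alpha\ell I$. Moreover,*

$$\alpha_{\rm opt}=\inf_{q\ne0}\frac{\chi(q)}{\psi(q)}\le\alpha_{\rm sp}.$$

*For $\alpha<\alpha_{\rm opt}$, the performance of every learner tends to zero. For $\alpha>\alpha_{\rm opt}$, $\liminf\mathbb E|m|^2>0$.*

The proof is in Appendices A and B. The spectral load only reflects the behavior of $\chi/\psi$ near $q=0$. Our task is to control the ratio globally.

### 3.2. A lower bound for all correlations

Put $\kappa_\beta=\min\{4,\ 1+(2\log2)/\beta^2\}$.

**Theorem 1.** *There is an absolute constant $C$ such that, for Gaussian patterns, every $\beta>0$, every $P\ge2$ and every correlation matrix,*

$$\alpha_{\rm opt}\ge\Big(4-\frac C{\sqrt{\log P}}\Big)\frac{\log P}{\kappa_\beta P}\ \alpha_{\rm sp}.$$

The proof has two ingredients, both established in Appendix C. The first is specific to RBMs. By Eq. (3), a hidden state that emits a stronger signal is also more probable, which limits the strength of rare states.

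**Lemma 1.** *We have $\lambda\ge1$ and $\max_\tau|u|^2\le\kappa_\beta P\ell$.*

The second is a dimension-free inequality for Gaussian channels.

**Lemma 2.** *Let $K$ exceed an absolute constant and put $L=\log K$. Let $u$ be any symmetric random vector with $\mathbb Euu^T\preceq\ell I$ and $|u|^2\le K\ell$. If $q\succeq0$ and $u^Tqu\le4L$ almost surely, then, with $C$ absolute,*

$$\psi(q)\le\Big(1+\frac C{\sqrt L}\Big)\frac{K\ell^2}{16L}\,|q|^2 .$$

*Proof of Theorem 1.* Enlarging $C$ makes the claim empty for bounded $P$. For large $P$, take $K=\kappa_\beta P$ and suppose that $\alpha\ell^2K(1+C/\sqrt L)\le4L$. By Proposition 1 and Lemma 1, a maximizer $q$ satisfies $u^Tqu\le\alpha\ell^2K\le4L$. Lemma 2 gives $\alpha\psi(q)\le|q|^2/4\le\chi(q)$. Hence $F(\alpha)=0$ and $\alpha\le\alpha_{\rm opt}$. ∎

The constant 4 is known for particular sparse priors in the spiked Wigner model, through conditional second moment arguments (Banks et al., 2018; Perry, Wein, & Bandeira, 2020). Lemma 2 uses only symmetry, the covariance and the radius of the latent law. This matters here because $\pi$ can be an arbitrary spin glass.

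### 3.3. Correlations that attain the bound

To beat the spectrum, it is enough that a small fraction of the examples carry a strong common signal.

**Lemma 3.** *Let the patterns be Gaussian or binary. Suppose that $\pi\big((u\cdot v)^2\ge r\big)>\varepsilon>0$ for a unit vector $v$. Put $\zeta=\log(2e/\varepsilon)$. If $r>4\zeta$, then*

$$\alpha_{\rm opt}\le\frac{4\zeta}{\varepsilon r(r-4\zeta)} .$$

The proof, in Appendix D, is a first moment argument in the manner of Banks et al. (2018). We want $r\asymp P$ and $\varepsilon\asymp1/P$, with $\lambda$ bounded. We obtain this by placing the teacher's hidden layer just before a first-order transition. Most examples then come from a disordered phase, and about one in $P$ comes from an ordered phase.

**Theorem 2.**

*(a) For every $\beta>0$ there is $C_\beta$ such that, for all large $P$, some correlation matrix satisfies*

$$\lambda\le C_\beta,\qquad\alpha_{\rm opt}\le C_\beta\frac{\log P}P .$$

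*(b) For every $\eta>0$ there is $\beta_\eta$ such that, for every $\beta\ge\beta_\eta$ and all large $P$, some correlation matrix satisfies*

$$\|\mathcal Q-I\|\le\eta,\qquad\lambda\le1+\eta,\qquad\alpha_{\rm opt}\le(4+\eta)\frac{\log P}{\beta^4P}.$$

*The matrices depend on $\beta$. They are also covariances of binary patterns, for which the same bounds hold.*

The proof is in Appendix E. In (b), Eqs. (1) and (2) are both close to the uncorrelated value $\beta^{-4}$, yet a vanishing fraction of that load suffices. Theorems 1 and 2 together give our main conclusion.

**Corollary.** *For Gaussian patterns and each fixed $\beta>0$, $G(\beta,P)=\Theta(P/\log P)$. Furthermore,*

$$\lim_{\beta\to\infty}\liminf_{P\to\infty}\frac{\log P}PG(\beta,P)=\lim_{\beta\to\infty}\limsup_{P\to\infty}\frac{\log P}PG(\beta,P)=\frac14 .$$

The simplest instance of (a) is a small change to the uniform correlations of Thériault et al. (2024). Group the patterns in pairs with internal correlation $-a$, where $a<1$ and $2\beta^2a>\log2$. Then add a suitably tuned uniform correlation of order $1/P$. The sum of the two hidden units in a pair is a three-state spin, and $\pi$ becomes the mean-field model of Blume (1966) and Capel (1966).

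These examples do not contradict Eq. (1), which describes a student that ignores $\mathcal Q$.

#### 3.3.1. An example that needs no tuning of the temperature

At the cost of one logarithm, a single matrix works on a whole range of temperatures.

**Theorem 3.** *For every $\beta_0>0$ and all large $P$, there is a correlation matrix whose Gaussian patterns satisfy*

$$\frac{\alpha_{\rm sp}}{\alpha_{\rm opt}}\ge\frac{\beta_0^2P}{50\log^2P}\qquad\text{for all }\beta\ge\beta_0 .$$

Here $\mathcal Q$ turns the hidden layer into an associative memory, built with the projection rule of Personnaz, Guyon, and Dreyfus (1985). The layer stores order $P/\log P$ equally likely states, each of them rare and strong. The proof is in Appendix F.

### 3.4. Learning inside the gap

A sequence of statistics $f_N$ *strongly separates* the data from noise if its means under the data law and under $\mathbb U$ differ, and both standard deviations are negligible compared with that difference.

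**Theorem 4.** *Fix $\beta$ and a correlation matrix, and let the patterns be Gaussian.*

*(a) If $\alpha_{\rm opt}<\alpha_{\rm sp}$, the transition is discontinuous. That is, $\mathbb E|m|^2\to0$ for $\alpha<\alpha_{\rm opt}$, while*

$$\inf_{\alpha>\alpha_{\rm opt}}\ \liminf_{N\to\infty}\ \mathbb E|m|^2>0 .$$

*(b) If $\alpha<\alpha_{\rm sp}$, no sequence of polynomials of degree $o(N)$ strongly separates the data from noise.*

The proof is in Appendix G. Part (b) is the usual low-degree evidence that $(\alpha_{\rm opt},\alpha_{\rm sp})$ is a computationally hard phase (Kunisky, Wein, & Bandeira, 2019). It is a statement about polynomials and does not rule out all efficient algorithms.

## 4. Conclusion

For Gaussian patterns, the load in Eq. (1) can be lowered by a factor of at most $\lambda\cdot O(P/\log P)$. Suitable correlations attain this order at every temperature, and the constant is $1/4$ in the low-temperature limit. Whenever learning starts below the spectral load, it starts with a jump, which a linear stability analysis cannot locate.

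Several questions remain. We have not determined the best constant at fixed $\beta$. Our examples extend to binary patterns in Theorem 2, but our lower bound does not. Finally, the examples rely on a balance between competing states of the hidden layer, and we do not know whether randomly drawn correlations produce a gap.

## Appendix A. Relative entropy and learning

In the Appendices, $C$ denotes a constant that may change from line to line. In Appendices A, B, D and G it may depend on the fixed parameters, but not on $N$.

Let $d_M=\mathcal D_{M+1}-\mathcal D_M$. This is the mean relative entropy, with respect to $\mathbb U$, of the conditional law of $\sigma^{M+1}$ given the first $M$ examples. Since conditioning reduces entropy and the examples are exchangeable, $d_M$ is nondecreasing. Hence

$$\frac{\mathcal D_M-\mathcal D_{M_1}}{M-M_1}\le d_M\le\frac{\mathcal D_{M_2}}{M_2-M}\qquad(0\le M_1<M<M_2).\tag{A.1}$$

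A spin with mean $\tanh h$ has relative entropy $h\tanh h-\log\cosh h\le h^2/2$. So given $\xi$, or given $(\xi,\tau)$, an example has relative entropy at most $\Gamma=\max_\tau|h(\tau)|^2/2$. All moments of $\Gamma$ are bounded in $N$.

**Lemma A.** *Let the patterns be Gaussian or binary.*

*(i) If $d_M\to0$, the performance of every learner tends to zero.*

*(ii) $d_M\le C\,\mathbb E|m|^2+o(1)$, with $C$ independent of $\alpha$.*

*Proof.* (i) Let $X=\hat x\cdot\sigma^{M+1}$ and $t_i=\tanh h_i(\tau^{M+1})$. Given $\xi,\hat x,\tau^{M+1}$, the second moment of $X$ is $1-\sum_i\hat x_i^2t_i^2+(\hat x\cdot t)^2$. We have $|t-h|\le|h|\max_ih_i^2$ and $\mathbb E\max_ih_i^4=O(1/N)$. Since $\pi_\xi\to\pi$,

$$\mathbb EX^2=1+\beta^2\,\mathbb E[y^T\mathcal Ry]+o(1),\qquad y=\xi\hat x/\sqrt N .$$

For a uniform example, $\mathbb Ee^{sX^2}\le(1-2s)^{-1/2}$ when $0<s<1/2$. The variational formula for relative entropy therefore gives $d_M\ge s\,\mathbb EX^2+\frac12\log(1-2s)$. Letting $N\to\infty$ and then $s\to0$ shows that $\limsup\mathbb EX^2\le1$. As $\mathcal R\succ0$, the performance $\mathbb E|y|^2$ tends to zero.

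(ii) Let $\mathcal G=\{\sum_i|\xi_i|^4\le C_0N\}$ with $C_0>\mathbb E|\xi_1|^4$, so that $\mathbb P(\mathcal G)\to1$. Let $\mathcal L_\xi$ be the density of one example given $\xi$ with respect to $\mathbb U$. For $\xi,\xi'\in\mathcal G$ with overlap $m$, the mean vectors $t,t'$ satisfy

$$t\cdot t'=\beta^2\tau^Tm\tau'+O(1/N)=O(1).$$

By the symmetry $\tau\to-\tau$,

$$\mathbb E_{\mathbb U}\mathcal L_\xi\mathcal L_{\xi'}-1=\mathbb E_{\tau,\tau'}\prod_i(1+t_it_i')-1\le\mathbb E_{\tau,\tau'}\cosh(t\cdot t')-1\le C\min\{1,|m|^2+N^{-2}\}.$$

Let $\langle\cdot\rangle$ average over independent posterior samples, and put $p=\langle1_{\mathcal G}\rangle$. Split the posterior according to $\mathcal G$, use convexity of relative entropy, and bound the part on $\mathcal G$ by the chi-square divergence. This gives

$$d_M\le C\,\mathbb E\Big[\frac1p\big\langle1_{\mathcal G}(\xi)1_{\mathcal G}(\xi')\min\{1,|m|^2+N^{-2}\}\big\rangle\Big]+\mathbb E[\Gamma1_{\mathcal G^c}].$$

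The bracket is at most $p^2$, so removing the factor $1/p$ costs at most $C\,\mathbb E(1-p)=o(1)$. By Bayes' rule, two posterior samples have the same joint law as the teacher and one sample. ∎

## Appendix B. Free entropy

**Step 1: decoupling the hidden layer.** In the *decoupled model*, the $\tau^a$ are drawn from $\pi$ independently of $\xi$. Given $\xi$, couple the hidden vectors of the two models optimally, and use the same example whenever they agree.

Let $B$ be the set of indices at which they disagree. Then $\mathbb E|B|=o(N)$, and so the entropy $H(B)$ is $o(N)$. Put $H_0=H(\sigma^{B^c}\mid B)+N\,\mathbb E|B|\log2$. In either model,

$$H_0-\mathbb E[|B|\Gamma]\le H(\text{data})\le H_0+H(B).$$

For the lower bound, condition on $B$, and condition the examples in $B$ further on $\xi$ and all hidden vectors. By Cauchy–Schwarz, $\mathbb E[|B|\Gamma]=o(N)$. Since $\mathcal D_M=MN\log2-H(\text{data})$, the two models have the same $\mathcal D_M$ up to $o(N)$.

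**Step 2: Gaussian observations.** This is channel universality in the sense of Krzakala, Xu, and Zdeborová (2016). We include a proof.

Every centered scalar $X$ satisfies ${\rm KL}(X+z\|z)\le\mathbb EX^4$. Indeed, a centered law is a mixture of centered two-point laws, so by convexity we may assume $X\in\{-a,b\}$.

- If $a,b\le1$, the chi-square bound gives ${\rm KL}\le\mathbb Ee^{XX'}-1\le(\mathbb EX^2)^2$, with $X'$ an independent copy.
- Otherwise, ${\rm KL}\le\mathbb EX^2/2=ab/2\le ab(a^2-ab+b^2)=\mathbb EX^4$.

In the decoupled model, replace the entries $\sigma_i^a$ one at a time by $h+z$, where $h=h_i(\tau^a)$ and $z$ is a fresh standard Gaussian. Change the reference law of that entry to $\mathcal N(0,1)$. By the chain rule, only the conditional relative entropy of this entry changes.

Let $\langle\cdot\rangle$ be the conditional mean given the other entries. For the binary entry, the conditional relative entropy is

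$$\tfrac12\langle\tanh h\rangle^2+O(\langle h^4\rangle)=\tfrac12\langle h\rangle^2+O(\langle h^4\rangle).$$

For the Gaussian entry, it is

$$\tfrac12\langle h\rangle^2+{\rm KL}(h-\langle h\rangle+z\|z)=\tfrac12\langle h\rangle^2+O(\langle h^4\rangle).$$

Since $\mathbb Eh^4=O(N^{-2})$, the total change is $O(1)$. The observations are now $u^a\cdot g_i/\sqrt N+z_{ai}$, where $g_i=\mathcal Q^{-1/2}\xi_i\sim\mathcal N(0,I)$.

**Step 3: the limit.** Let $\Phi(q)=\mathbb E\hat u\hat u^T$, where $\hat u=\mathbb E[u\mid q^{1/2}u+z]$. Then $0\preceq\Phi\preceq\Sigma$, and $\nabla\psi=\Phi/2$ by the I-MMSE relation.

Theorem 2 of Miolane (2017) covers independent i.i.d. factors with finite second moments and invertible covariances. When one factor is standard Gaussian, it states that the relative entropy to pure noise, divided by $N$, converges to the supremum of

$$\tfrac12\big[\alpha\operatorname{tr}p-\log\det(I+\alpha p)\big]+\alpha\psi(q)-\tfrac\alpha2\operatorname{tr}(pq)$$

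over positive semidefinite pairs with $p=\Phi(q)$ and $q=\alpha p(I+\alpha p)^{-1}$.

Substituting $\alpha p=q(I-q)^{-1}$ turns this into the supremum of $\alpha\psi-\chi$ over the zeros of

$$Z(q)=\alpha\Phi(q)-q(I-q)^{-1}=2\nabla(\alpha\psi-\chi).$$

The function $\alpha\psi-\chi$ has a global maximizer $q$, because $\psi$ is bounded and $\chi\to\infty$ as $\|q\|\to1$. Optimality on the cone gives $Z\preceq0$ and $\operatorname{tr}(Zq)=0$, so $x^TZx=0$ on the range of $q$. On the kernel of $q$, $x^TZx=\alpha x^T\Phi x\ge0$. Thus $\operatorname{tr}Z\ge0$, which forces $Z=0$.

This proves $\mathcal D_M/N\to F(\alpha)$. It also gives $q\preceq\alpha\Phi(q)\preceq\alpha\ell I$.

**Step 4: the threshold.** We have $F(\alpha)>0$ exactly when $\alpha>\inf\chi/\psi$. By (A.1) and Lemma A, this infimum is $\alpha_{\rm opt}$, and the last two claims of Proposition 1 hold.

The density of $q^{1/2}u+z$ with respect to the law of $z$ is

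$$\mathcal L(y)=\mathbb E_w\,e^{w\cdot y-|w|^2/2},\qquad w=q^{1/2}u .\tag{B.1}$$

Since $u$ is symmetric and bounded, $\mathcal L(z)-1=O(|q|)$ in $L^3$. Also $\mathbb E(\mathcal L(z)-1)^2=\mathbb E\cosh(w\cdot w')-1$ for an independent copy $w'$. Using $|(1+t)\log(1+t)-t-t^2/2|\le|t|^3$, we get

$$\psi(q)=\tfrac14\operatorname{tr}(q\Sigma q\Sigma)+O(|q|^3).\tag{B.2}$$

Taking $q$ to be a small multiple of the projection on a top eigenvector of $\Sigma$ gives $\alpha_{\rm opt}\le\ell^{-2}$. ∎

## Appendix C. Lower bound

### C.1. Proof of Lemma 1

Under the uniform law, $\tau^T\mathcal Q\tau$ has mean $P$. Exponential tilting by this variable increases its mean. Hence $\operatorname{tr}(\mathcal Q\mathcal R)\ge P$ and $\lambda\ge1$.

Next,

$$\tfrac12\max_\tau|u|^2\le\log\sum_\tau e^{|u|^2/2}=\tfrac12\operatorname{tr}\Sigma+H(\pi)\le\tfrac12P\ell+P\log2 .$$

So $\max|u|^2\le(1+(2\log2)/\ell)P\ell$. Since $\ell\ge\beta^2$, this gives the second constant in $\kappa_\beta$. It also gives the constant 4 when $\ell\ge1/2$.

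Suppose that $\ell<1/2$. Let $x=u+z$, and let $c_\mu$ be the columns of $\beta\mathcal Q^{1/2}$. Given $x$, the law of $\tau$ is proportional to $e^{u\cdot x}$. The $\tau_\mu$ are therefore conditionally independent, with variances $\operatorname{sech}^2(c_\mu\cdot x)$. We have

$$\mathbb E\operatorname{sech}^2(c_\mu\cdot x)\ge1-\mathbb E(c_\mu\cdot x)^2\ge1-\beta^2(1+\ell)\ge\tfrac14 .$$

It follows that $\Sigma\succeq\mathbb E\operatorname{Cov}(u\mid x)\succeq\beta^2\mathcal Q/4$. Thus $|u|^2\le\beta^2\|\mathcal Q\|P\le4P\ell$. ∎

### C.2. Proof of Lemma 2

Use the notation of (B.1), so that $\psi(q)=\mathbb E_u\Psi(u)$ with $\Psi(u)=\mathbb E_z\log\mathcal L(w+z)$. Put $x=|w|^2\le4L$ and $\omega=\ell|qu|^2$. With $w'$ an independent copy of $w$, the assumptions give

$$\mathbb E_{w'}(w\cdot w')^2\le\omega,\qquad x^2=(u\cdot qu)^2\le K\omega,\qquad\mathbb E_u\omega\le\ell^2|q|^2 .$$

It is therefore enough to prove the pointwise bound

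$$\Psi(u)\le\Big(1+\frac C{\sqrt L}\Big)\frac{K\omega}{16L}.\tag{C.1}$$

If $x\le1/(4L)$, then $|w\cdot w'|\le1$. Jensen's inequality gives $\Psi(u)\le\log\mathbb E_{w'}\cosh(w\cdot w')\le\omega$, which suffices for large $K$.

Now let $x>1/(4L)$. We apply Jensen's inequality only to the component of $z$ orthogonal to $w$. With $s=w'\cdot w/\sqrt x$ and $y=\sqrt x+g$, where $g$ is a standard Gaussian, this gives

$$\Psi(u)\le\mathbb E_g\log\mathbb E_s\big[\cosh(sy)e^{-s^2/2}\big].$$

If $g'$ is another standard Gaussian, then

$$\cosh(sy)e^{-s^2/2}-1=e^{y^2/2}\,\mathbb E_{g'}\big[\cos(yg')(\cos(sg')-1)\big]\le\tfrac12s^2e^{y^2/2}.$$

We use $\mathbb Es^2\le\omega/x$, and then $\log(1+\theta t)\le\theta\log(1+t)$ with $\theta=K\omega/x^2\ge1$. The result is

$$\Psi(u)\le\frac{K\omega}{x^2}f(x),\qquad f(x)=\mathbb E_g\log\Big(1+\frac x{2K}e^{(\sqrt x+g)^2/2}\Big).$$

For $1/(4L)<x\le L$, the inequality $\log(1+t)\le4t^{1/4}$ gives, for large $K$,

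$$f(x)\le4\sqrt{4/3}\,\Big(\frac x{2K}\Big)^{1/4}e^{x/6}\le CL^{1/4}K^{-1/12}\le\frac1{256L^3}\le\frac{x^2}{16L}.$$

For $L\le x\le4L$, the inequality $\log(1+e^t)\le\log2+t_+$ gives

$$f(x)\le(x/2-L)_++C\sqrt L .$$

Now $x/2-L\le x^2/(16L)$, because $(x-4L)^2\ge0$. Also $x^2/(16L)\ge L/16$ on this range. So $f(x)\le(1+C/\sqrt L)\,x^2/(16L)$, which proves (C.1). ∎

## Appendix D. Learning from rare examples

We prove Lemma 3. Let $\alpha$ exceed the stated bound, and put $n=\lfloor\varepsilon M\rfloor$ and $y=\alpha\varepsilon r$. For a set $A$ of $n$ examples and signs $s_a$, define

$$Y_i=\frac1{\sqrt n}\sum_{a\in A}s_a\sigma_i^a,\qquad V(A,s)=\frac1N\sum_iY_i^2 .$$

*Under the data law.* With probability tending to one, at least $n$ examples have $(u^a\cdot v)^2\ge r$. Let $A$ consist of the first $n$ of them. Put $s_a=\operatorname{sign}(u^a\cdot v)$ and $\bar\tau=n^{-1}\sum_{a\in A}s_a\tau^a$. Then $\beta^2\bar\tau^T\mathcal Q\bar\tau\ge r$.

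Given $\xi$ and the hidden vectors, the $Y_i$ are independent and have bounded fourth central moments. Their variances are $1-O(|\xi_i|^2/N)$, and their means are

$$\beta\sqrt{n/N}\ \bar\tau\cdot\xi_i+O(|\xi_i|^3/N).$$

Chebyshev's inequality and $\xi\xi^T/N\to\mathcal Q$ give $V(A,s)\ge1+y-o(1)$ in probability.

*Under $\mathbb U$.* For fixed $(A,s)$ and $y'>0$, the bound $\mathbb Ee^{tY_i^2}\le(1-2t)^{-1/2}$ gives

$$\mathbb U(V\ge1+y')\le e^{-N[y'-\log(1+y')]/2}\le e^{-Ny'^2/(4+4y')}.$$

There are at most $(2eM/n)^n=e^{Ny\zeta/r+o(N)}$ pairs $(A,s)$. The assumption on $\alpha$ says exactly that $y^2/(4+4y)>y\zeta/r$.

So for $y'$ slightly below $y$, the event $\{\max_{A,s}V\ge1+y'\}$ is exponentially unlikely under $\mathbb U$ and has probability $1-o(1)$ under the data law. By data processing, $\liminf\mathcal D_M/N>0$. Then (A.1) and Lemma A(ii) give $\liminf\mathbb E|m|^2>0$. ∎

## Appendix E. Hidden layers near a first-order transition

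### E.1. Coupling many copies of a block

A *block* is a $k\times k$ correlation matrix $\mathcal Q_0$. Let $\nu$ be its hidden law (3), let $\mathcal R_0$ be the covariance of $\nu$, and let $S=\sum_\mu\tau_\mu$. Define

$$\Lambda(x)=\log\mathbb E_\nu e^{xS},\qquad\rho(x)=\frac{2\Lambda(x)}{x^2},\qquad\rho(0)=s^2=\mathbb E_\nu S^2,\qquad\gamma=\max\rho .$$

The maximum exists because $\rho$ is continuous and vanishes at infinity. Call the block *admissible* if $\gamma>s^2$. In that case, let $x_*>0$ be the smallest positive maximizer, and put $S_*=\Lambda'(x_*)>0$. We write $\mathbf 1$ for an all-ones vector.

**Lemma E.** *Fix $\beta$ and an admissible block. For $P=nk$ and $n$ large, there is $c\in(0,1/(\beta^2\gamma n)]$ such that*

$$\mathcal Q=I_n\otimes(\mathcal Q_0-cI_k)+c\,\mathbf 1\mathbf 1^T$$

*is a correlation matrix and, as $n\to\infty$,*

$$\limsup\|\mathcal R\|\le B:=\Big\|\mathcal R_0+\frac{\mathbf 1\mathbf 1^T}k\Big\|+\frac{|\mathcal R_0\mathbf 1|^2}{\gamma-s^2}+2(k-S_*),\tag{E.1}$$

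$$\limsup\frac P{\log P}\,\alpha_{\rm opt}\le\frac{4\,(k/S_*)^4}{\beta^4\lambda_{\min}(\mathcal Q_0)^2}.\tag{E.2}$$

*Proof.* Write $c=b/(\beta^2n)$ with $0<b\le1/\gamma$. The diagonal of $\mathcal Q$ equals one, and $\lambda_{\min}(\mathcal Q)\ge\lambda_{\min}(\mathcal Q_0)-c>0$ for large $n$.

Let $T$ be the sum of all $P$ hidden units. Then $\pi$ is $\nu^{\otimes n}$ tilted by $e^{bT^2/(2n)}$. By the Hubbard–Stratonovich identity, $\pi$ can be sampled in two stages. First draw $x$ with density proportional to $e^{n\phi_b(x)}$, where

$$\phi_b(x)=\Lambda(x)-\frac{x^2}{2b}=\frac{x^2}2\Big(\rho(x)-\frac1b\Big).$$

Then draw the blocks independently from $\nu_x\propto e^{xS}\nu$. Since $\Lambda\ge0$,

$$\int e^{n\phi_b}\,dx\ge\sqrt{2\pi b/n}.\tag{E.3}$$

*Choice of $b$.* Let $O=\{|x|>x_*/2\}$. For fixed $b<1/\gamma$, the bounds $\rho\le\gamma$ and (E.3) show that $\mathbb P(O)$ is exponentially small in $n$.

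On $O^c$ we have $\phi_b\le-\delta x^2$, with $\delta>0$ independent of $b\le1/\gamma$. So $\int_{O^c}e^{n\phi_b}=O(n^{-1/2})$. At $b=1/\gamma$, both $\phi_b$ and $\phi_b'$ vanish at $x_*$, and convexity of $\Lambda$ gives $\phi_b(x)\ge-\gamma(x-x_*)^2/2$. At this value of $b$, $\mathbb P(O)$ is therefore bounded away from zero.

By the intermediate value theorem, we can choose $b=b_n\to1/\gamma$ such that

$$\mathbb P(O)=1/P .$$

For each fixed $x'<x_*$, the event $\{x_*/2<|x|<x'\}$ is exponentially unlikely, by (E.3) and the minimality of $x_*$. Hence

$$\mathbb P(|x|\ge x'\mid O)\to1 .\tag{E.4}$$

*Covariance.* Let $\mu_x$ and $C_x$ be the mean and covariance of $\nu_x$. Then

$$\mathcal R=I_n\otimes\mathbb EC_x+\mathbf 1\mathbf 1^T\otimes\mathbb E\mu_x\mu_x^T,\qquad\text{so}\qquad\|\mathcal R\|=\big\|\mathbb EC_x+n\,\mathbb E\mu_x\mu_x^T\big\| .$$

Since $x\to0$ in probability, $\mathbb EC_x\to\mathcal R_0$.

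On $O^c$, substitute $x=t/\sqrt n$ and use $\mu_x=x\mathcal R_0\mathbf 1+O(x^2)$. The exponent $n\phi_b$ tends to $-(\gamma-s^2)t^2/2$ and is at most $-\delta t^2$. Dominated convergence gives

$$n\,\mathbb E[\mu_x\mu_x^T;O^c]\to\frac{\mathcal R_0\mathbf 1\mathbf 1^T\mathcal R_0}{\gamma-s^2}.$$

The contribution of $O$ is $k^{-1}\mathbb E[\mu_x\mu_x^T\mid O]$. For $x\ge x'$, the entries of $\mathbf 1-\mu_x$ are nonnegative and sum to at most $k-\Lambda'(x')$. Hence

$$k^{-1}\|\mu_x\mu_x^T-\mathbf 1\mathbf 1^T\|\le2(k-\Lambda'(x')),$$

and the same holds for $x\le-x'$. Using (E.4) and letting $x'\uparrow x_*$ proves (E.1).

*Rare examples.* Fix $0<S'<S_*$. By (E.4) and Chebyshev's inequality given $x$,

$$\pi(|T|\ge nS')\ge(1-o(1))/P .$$

Take $v=\mathcal Q^{-1/2}\mathbf 1/|\mathcal Q^{-1/2}\mathbf 1|$. On this event,

$$(u\cdot v)^2=\frac{\beta^2T^2}{\mathbf 1^T\mathcal Q^{-1}\mathbf 1}\ge\beta^2\lambda_{\min}(\mathcal Q)\,(S'/k)^2P .$$

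Applying Lemma 3 and letting $S'\uparrow S_*$ proves (E.2). ∎

We will also use

$$\lambda\le\|\mathcal Q\|\,\|\mathcal R\|,\qquad\|\mathcal Q-I\|\le\|\mathcal Q_0-I\|+\frac k{\beta^2\gamma}.\tag{E.5}$$

If $k$ does not divide $P$, add fewer than $k$ uncorrelated patterns. This changes neither $\lambda$ nor the rare event.

### E.2. Proof of Theorem 2(a)

By Lemma E and (E.5), we only need one admissible block for each $\beta$. Take $k$ even and $\mathcal Q_0=(I+vv^T)/2$, where $v\in\{\pm1\}^k$ has sum zero. Then $\nu\propto e^{\beta^2(v\cdot\tau)^2/4}$, and $S=0$ at $\tau=\pm v$.

A state at Hamming distance $j\le k/2$ from $\pm v$ has relative weight $e^{-\beta^2j(k-j)}$. Hence

$$s^2\le k^2\big[(1+e^{-\beta^2k/2})^k-1\big]\to0\qquad(k\to\infty).$$

For any block, $\Lambda(x)\ge kx+\log\nu(\mathbf 1)$. Optimizing over $x$ gives

$$\gamma\ge\frac{k^2}{2\log(1/\nu(\mathbf 1))}.\tag{E.6}$$

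Here $\nu(\mathbf 1)\ge2^{-k}e^{-\beta^2k^2/4}$, so $\liminf_k\gamma\ge2/\beta^2$. The block is thus admissible for large $k$. ∎

The pair of Section 3.3 is also admissible. It has $\nu(S\ne0)=1/(1+e^{2\beta^2a})<1/3$, so the fourth cumulant of $S$ is positive and $\rho$ has a strict local minimum at zero.

### E.3. Proof of Theorem 2(b)

Let $k=4j+2$. Split the block into parts of sizes $2j$ and $2j+2$, with sums $S_1$ and $S_2$.

We first study an ideal law $\nu^p$. It gives mass $p/2$ to each of $\pm\mathbf 1$, and is otherwise uniform on $\{S_1=S_2=0\}$. For this law,

$$\mathcal R_0=(1-p)\mathcal R'+p\,\mathbf 1\mathbf 1^T,\qquad\mathcal R'\mathbf 1=0,\qquad\|\mathcal R'\|=\frac{2j}{2j-1},\qquad s^2=pk^2 .$$

Put $A=\log(2/p)$ and $t=kx$, so that $\Lambda=\log(1+p(\cosh t-1))$. By (E.6), $\max\Lambda/t^2\ge1/(4A)$. On the other hand:

- For $0<t\le A/2$, we have $\Lambda/t^2\le pe^t\le\sqrt{2p}$.
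- For $A/2\le t\le3A/2$, we have $\Lambda\le\log2+(t-A)_+$, so $\Lambda/t^2\le2/(9A)+(4\log2)/A^2$.

For small $p$, both bounds are below $1/(4A)$. With $x_0=3A/(2k)$, we get

$$\max_{0\le x\le x_0}\rho(x)<\gamma .\tag{E.7}$$

This implies admissibility and $S_*\ge\Lambda'(x_0)$. As $p\to0$,

$$\Lambda'(x_0)\to k,\qquad\frac{|\mathcal R_0\mathbf 1|^2}{\gamma-s^2}\to0,\qquad\Big\|\mathcal R_0+\frac{\mathbf 1\mathbf 1^T}k\Big\|\to\frac{2j}{2j-1}.$$

Taking $j$ large and then $p$ small therefore brings $B$ and $k/S_*$ arbitrarily close to one. This remains true for every symmetric law close enough to $\nu^p$. Indeed, (E.7) is an open condition, and $\mathcal R_0$, $\gamma$ and $\Lambda'(x_0)$ are continuous in the law.

We now approximate $\nu^p$ by the Ising law

$$\nu(\tau)\propto\exp\Big(-a\big[(j+1)S_1-jS_2\big]^2+a'S^2\Big).$$

The sums $S_1,S_2$ are even, and $j,j+1$ are coprime. So the bracket vanishes only when $S_1=S_2=0$ or $\tau=\pm\mathbf 1$. For the appropriate $a'$, $\nu\to\nu^p$ as $a\to\infty$.

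Fix a large $a$, and write the exponent as $\frac12\tau^TJ\tau$ plus a constant, where $J$ is symmetric with zero diagonal. For large $\beta$, the matrix $\mathcal Q_0=I+J/\beta^2$ is a block with hidden law $\nu$. The quantities $B,\gamma,S_*$ do not depend on $\beta$, while $\mathcal Q_0\to I$ as $\beta\to\infty$. Lemma E and (E.5) give the three claimed bounds. ∎

### E.4. Binary patterns

If the entrywise sine of $\frac\pi2\mathcal Q$ is positive semidefinite, the signs of a Gaussian vector with that covariance have covariance $\mathcal Q$. This is the arcsine construction used by Thériault et al. (2024). In Lemma E,

$$\sin(\tfrac\pi2\mathcal Q)=I_n\otimes\big[\sin(\tfrac\pi2\mathcal Q_0)+O(c)\big]+\sin(\tfrac\pi2c)\,\mathbf 1\mathbf 1^T .$$

We have $\sin(\frac\pi2\mathcal Q_0)\succ0$ for the block of E.2, and for that of E.3 when $\beta$ is large. So binary patterns exist for large $n$, and Lemma 3 applies to them. This completes Theorem 2.

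## Appendix F. An associative memory in the hidden layer

We prove Theorem 3. Here $o(1)$ refers to $P\to\infty$. Let $n=\lfloor\beta_0^2P/(10\log P)\rfloor$, and let $A$ be a $P\times n$ matrix of independent uniform signs. Denote its columns by $a^1,\dots,a^n$ and the projection on their span by $\Pi$. Let $\epsilon$ be an independent uniform vector in $\{\pm1\}^n$.

With probability tending to one, the following hold.

1. $\|A^TA/P-I\|=o(1)$.
2. For an absolute constant $\eta>0$, every submatrix of at most $\eta P$ rows has squared norm at most $P/4$.
3. $\|Ax\|_1/P\le\mathbb E|\epsilon\cdot x|+o(1)$, uniformly over unit vectors $x$.

Property 1 holds because the singular values of $A$ are $\sqrt P+O(\sqrt n)$ with high probability (Vershynin, 2018, Theorem 4.6.1). For Property 2, a fixed set of $j$ rows has norm at most $C(\sqrt j+\sqrt n+t)$ with probability at least $1-2e^{-t^2}$ (ibid., Theorem 4.4.5). Take $t^2=2\eta P\log(e/\eta)$ and a union bound. For Property 3, symmetrization and contraction bound the expected supremum of the deviation by $C\sqrt{n/P}$. Fix a matrix with all three properties.

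Put $E(\tau)=|\tau-\Pi\tau|^2$. We claim that there is an absolute $\delta>0$ such that $E(\tau)\le\delta P$ forces $\tau$ to lie within Hamming distance $\eta P$ of some $\pm a^l$.

To see this, write $\Pi\tau=Ax$. Then

$$\|Ax\|_1\ge\tau\cdot Ax=|Ax|^2\ge(1-\delta)P,\qquad1-\delta-o(1)\le|x|^2\le1+o(1).$$

Let $\hat x=x/|x|$ and $X=\epsilon\cdot\hat x$. Property 3 gives $\mathbb E|X|\ge1-2\delta$, so $\mathbb E(|X|-1)^2\le4\delta$. By Cauchy–Schwarz and Khintchine's inequality,

$$2\Big(1-\sum_l\hat x_l^4\Big)=\mathbb E(X^2-1)^2\le\sqrt{4\delta\,\mathbb E(|X|+1)^6}\le C\sqrt\delta .$$

Hence $\hat x_l^2\ge1-C\sqrt\delta$ for some $l$. Property 1 then gives $|\tau\mp a^l|\le C\delta^{1/4}\sqrt P$, which proves the claim for small $\delta$.

If $\tau$ is at Hamming distance $j\le\eta P$ from $\pm a^l$, put $y=\tau\mp a^l$. Properties 1 and 2 give $|\Pi y|^2\le|y|^2/2$. So $E(\tau)=|y|^2-|\Pi y|^2\ge2j$.

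By Property 1, $\Pi_{\mu\mu}=(1+o(1))n/P$ uniformly in $\mu$. Define

$$\mathcal Q=\frac P{2n}\Pi+\Delta,$$

where the diagonal matrix $\Delta$ makes the diagonal of $\mathcal Q$ equal to one. The entries of $\Delta$ are $\frac12+o(1)$, so $\mathcal Q\succ0$.

The hidden law is $\pi\propto e^{-\beta^2PE(\tau)/(4n)}$. For $\beta\ge\beta_0$, we have $\beta^2P/(4n)\ge\frac52\log P$. The $2n$ states $\pm a^l$ have $E=0$, and all other states have total probability at most

$$(1+P^{-5})^P-1+2^PP^{-5\delta P/2}=O(P^{-4}).$$

Thus $\|\mathcal R\|\le(1+o(1))P/n$. Also $\|\mathcal Q\|\le(1+o(1))P/(2n)$. With $r=\beta^2P^2/(2n)$, this gives $\ell\le(1+o(1))r/n$.

The two states $\pm a^1$ have $|u|^2\ge r$ and total probability $(1-o(1))/n$. Since $r\gg\log n$, Lemma 3 gives $\alpha_{\rm opt}\le(4+o(1))\,n\log n/r^2$. All estimates are uniform in $\beta\ge\beta_0$, so for large $P$,

$$\frac{\alpha_{\rm sp}}{\alpha_{\rm opt}}\ge(1-o(1))\frac n{4\log n}\ge\frac{\beta_0^2P}{50\log^2P}.\qquad∎$$

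## Appendix G. Discontinuity and low-degree polynomials

### G.1. Proof of Theorem 4(a)

The statement below $\alpha_{\rm opt}$ follows from Proposition 1. Fix $\bar\alpha\in(\alpha_{\rm opt},\alpha_{\rm sp})$. By (B.2), there is $\delta>0$ such that $\bar\alpha\psi(q)\le|q|^2/4\le\chi(q)$ whenever $|q|\le\delta$.

Given $\alpha>\alpha_{\rm opt}$, choose $\alpha_1$ with $\alpha_{\rm opt}<\alpha_1<\min\{\alpha,\bar\alpha\}$, and let $q$ be a maximizer at $\alpha_1$. Since $F(\alpha_1)>0$, we have $|q|>\delta$ and $\psi(q)>\chi(q)/\alpha_1$. By (A.1),

$$\liminf d_M\ge\frac{F(\alpha)-F(\alpha_1)}{\alpha-\alpha_1}\ge\psi(q)\ge\frac{\delta^2}{4\bar\alpha}.$$

This bound does not depend on $\alpha$, and Lemma A(ii) concludes. ∎

### G.2. Proof of Theorem 4(b)

We use a conditional low-degree calculation, in the style of Bandeira et al. (2022). Choose $C_0$ so that the event

$$\mathcal E=\Big\{\|\xi\xi^T/N-\mathcal Q\|\le C_0N^{-1/2},\ \ \sum_i|\xi_i|^4\le C_0N\Big\}$$

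has probability at least $1/2$. We will show that every polynomial $f$ of degree at most $D=o(N)$ satisfies

$$|\mathbb E[f1_{\mathcal E}]|\le C\,(\mathbb E_{\mathbb U}f^2)^{1/2}.\tag{G.1}$$

This suffices. A strongly separating sequence can be normalized so that $\mathbb E_{\mathbb U}f=0$, $\mathbb Ef=1$, and both variances tend to zero. The left side of (G.1) is then at least $1/2-o(1)$, while the right side tends to zero.

Put $t_{ai}=\tanh h_i(\tau^a)$, and let primes denote an independent copy of $\xi$ and the hidden vectors. Let $W=\sum_{a,i}t_{ai}t'_{ai}$. In the orthonormal basis of multilinear monomials, the square of the best constant in (G.1) is

$$\sum_{|S|\le D}\Big(\mathbb E\Big[1_{\mathcal E}\prod_{(a,i)\in S}t_{ai}\Big]\Big)^2\le\mathbb E\Big[1_{\mathcal E\cap\mathcal E'}\sum_{j\le D}\frac{W^j}{j!}\Big].\tag{G.2}$$

The inequality holds because expanding $W^j$ produces the terms on the left together with further squares.

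On $\mathcal E\cap\mathcal E'$, we have $|W|\le CN$. Moreover, $|\tanh h\tanh h'-hh'|\le h^4+h'^4$ gives $|W-W_0|\le C$, where

$$W_0=\sum_ig_i^TXg_i',\qquad X=\frac1N\sum_au^a(u'^a)^T,\qquad g_i=\mathcal Q^{-1/2}\xi_i .$$

*Tail bound in the decoupled model.* Choose $\theta>1$ with $\theta^4\alpha\ell^2<1$. For $|Y|=1$, the variable $u^TYu'$ is centered and bounded, with variance at most $\ell^2$. Apply Bernstein's inequality on a sufficiently fine finite net of such matrices $Y$. For small $\delta>0$, this gives

$$\mathbb P(|X|\ge x)\le Ce^{-\theta^4Nx^2/2}\qquad(0\le x\le\delta).$$

After decreasing $\delta$, Gaussian integration gives, for $|X|\le\delta$,

$$\mathbb E[e^{\pm\theta W_0}\mid X]=\det(I-\theta^2XX^T)^{-N/2}\le e^{\theta^3N|X|^2/2}.$$

Hence $\mathbb E[e^{\theta|W_0|};|X|\le\delta]\le C$. With $\delta'=\delta^2/(2\theta)$, it follows that $\mathbb P(|W_0|\ge w)\le Ce^{-\theta w}$ for $w\le\delta'N$.

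*Return to the RBM.* On $\mathcal E$, we have $\pi_\xi/\pi=1+O(N^{-1/2})$. This ratio has mean one under $\pi$, so $\mathbb E_\pi(\pi_\xi/\pi)^p\le1+C_p/N$ for each $p>1$. Thus, on $\mathcal E\cap\mathcal E'$, the density of the true model with respect to the decoupled one is bounded in every $L^p$. By Hölder's inequality, for some $\theta'>1$,

$$\mathbb P(\mathcal E\cap\mathcal E',\ |W|\ge w)\le Ce^{-\theta'w}\qquad(w\le\delta'N).$$

In (G.2), bound the sum by $e^{|W|}$ when $|W|\le\delta'N$. This part contributes $O(1)$. The rest contributes at most $Ce^{-\delta'N}(eCN/D)^D$, which tends to zero because $D=o(N)$. This proves (G.1). ∎
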